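\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Skew Howe duality and the $q$-Krawtchouk ensemble:\\ elementary proofs of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew Howe duality for $GL_n\times GL_k$, with two principal specializations of the characters, gives two probability measures on Young diagrams in an $n\times k$ rectangle. Nazarov, Nikitin and Sarafannikov identified them as $q$-Krawtchouk ensembles. In the regime $n,k\to\infty$, $k/n\to c<\infty$, $n(1-q)\to\gamma\neq0$ they found the discrete sine kernel as the local limit, and a central limit theorem for smooth linear statistics. We give short, self-contained proofs of all three theorems. The ensemble is obtained by comparing coefficients in one determinant. The sine kernel is obtained by applying the correlation kernel to a truncated plane wave. The Gaussian moments are obtained from one commutator. No lattice paths, operator convergence theorems, steepest descent or cumulants are used.
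\end{abstract}

\section*{Introduction and main results}

Dual pairs are a standard source of random Young diagrams in asymptotic representation theory. For Schur--Weyl duality the limit shapes go back to S.~Kerov \cite{Kerov} and P.~Biane \cite{Biane}. Our subject is skew Howe duality \cite{Howe},
\[
\bigwedge\bigl(\mathbb C^n\otimes(\mathbb C^k)^*\bigr)\cong\bigoplus_\lambda V_{GL_n}(\lambda)\otimes V_{GL_k}(\bar\lambda').
\]
Here $\lambda$ has at most $n$ rows and $k$ columns, and $\bar\lambda'$ is the transpose of its complement in the rectangle. Related measures were studied in \cite{GTW,PS,NPS}. The corresponding character identity is the dual Cauchy identity \cite[I.4, Example 5]{Mac},
\begin{equation}\label{cauchy}
\prod_{i=1}^n\prod_{j=1}^k(x_i+y_j)=\sum_\lambda s_\lambda(x_1,\dots,x_n)\,s_{\bar\lambda'}(y_1,\dots,y_k).
\end{equation}
For positive $x_i,y_j$ it defines a probability measure
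\begin{equation}\label{measure}
\mu(\lambda)=\frac{s_\lambda(x)\,s_{\bar\lambda'}(y)}{\prod_{i,j}(x_i+y_j)} .
\end{equation}
A.~Nazarov, P.~Nikitin and D.~Sarafannikov \cite{NNS} considered, for $q>0$, $q\ne1$, the specializations
\[
\text{(I)}\quad x_i=q^{i-1},\ y_j=q^{j-1};\qquad\qquad
\text{(II)}\quad x_i=q^{i-1},\ y_j=q^{1-j}.
\]
Theorems \ref{T1}--\ref{T3} below are theirs, and our contribution is the proofs.

Encode $\lambda$ by the particles $a_i=\lambda_i+n-i$ in $\{0,\dots,N\}$, where $N=n+k-1$. Put $p=q^{1-2n}$ in case (I) and $p=q^{2-2n-k}$ in case (II). The $q$-Krawtchouk weight \cite[Section 14.15]{KLS} is
\begin{equation}\label{weight}
W(s)=\qbinom Ns\,p^{-s}q^{\binom s2-sN},\qquad s=0,\dots,N .
\end{equation}
Let $\tilde K_0,\dots,\tilde K_N$ be its orthonormal polynomials in the variable $z=q^{-s}$, with positive leading coefficients. Set
\[
\psi_m(s)=\sqrt{W(s)}\,\tilde K_m(q^{-s}),\qquad
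\K_n(r,s)=\sum_{m=0}^{n-1}\psi_m(r)\psi_m(s).
\]

\begin{theorem}[$q$-Krawtchouk ensemble]\label{T1}
Let $n,k\ge1$ and $q>0$, $q\neq1$. In both cases \textup{(I)} and \textup{(II)},
\[
\mu(\lambda)=\Bigl(\det\bigl[\psi_{j-1}(a_i)\bigr]_{i,j=1}^n\Bigr)^2=\det\bigl[\K_n(a_i,a_j)\bigr]_{i,j=1}^n .
\]
\end{theorem}

The proof in \cite{NNS} starts from product formulas for two $q$-dimensions, found in \cite{NPS} with non-intersecting paths and Dodgson condensation. We read the weight off \eqref{cauchy} directly.

The remaining statements concern the regime
\begin{equation}\label{regime}
n,k\to\infty,\qquad k/n\to c\in[0,\infty),\qquad n(1-q)\to\gamma\in\mathbb R\setminus\{0\}.
\end{equation}
For $0<t<c+1$ define, in cases (I) and (II) respectively,
\begin{align}
\Theta(t)&=\sgn(-\gamma)\,\frac{e^{\gamma-\gamma t/2}\,\bigl(1-e^{\gamma(c-1)}\bigr)}{2\sqrt{(1-e^{\gamma t})(1-e^{\gamma(c+1-t)})}},\label{th1}\\
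\Theta(t)&=\sgn(-\gamma)\,\frac{e^{\gamma(t-c)/2}\,\bigl(1-e^{\gamma c}-e^{\gamma(c-t)}+e^{\gamma(c+1-t)}\bigr)}{2\sqrt{(1-e^{\gamma t})(1-e^{\gamma(c+1-t)})}}.\label{th2}
\end{align}
Let $\varphi(t)=\arccos\Theta(t)$, understood as $0$ when $\Theta(t)>1$ and as $\pi$ when $\Theta(t)<-1$. Let $\rho(t)=\varphi(t)/\pi$.

\begin{theorem}[Limit correlation kernel]\label{T2}
Assume \eqref{regime}, and let $s_n$ be integers with $s_n/n\to t\in(0,c+1)$. Then for all fixed $u,v\in\mathbb Z$,
\[
\K_n(s_n+u,s_n+v)\longrightarrow\frac{\sin\bigl(\varphi(t)(u-v)\bigr)}{\pi(u-v)},
\]
where the right side means $\rho(t)$ for $u=v$.
\end{theorem}

A proof is outlined in \cite{NNS} by the method of Borodin and Olshanski \cite{BO}, see also \cite{Gorin}. In that method the kernel is a spectral projection of a difference operator, and one passes to the limit by the theory of strong resolvent convergence \cite[Theorems VIII.24, VIII.25]{RS}. Betea, Nazarov, Nikitin and Scrimshaw \cite{BNNS} gave another proof, valid for much more general specializations, by free fermions and steepest descent. We keep the first step of Borodin and Olshanski, with the operator centred as in \cite{Nik}. We replace the limiting argument by a scalar inequality, tested on the truncated plane waves familiar from Weyl's criterion.

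We turn to the global fluctuations. The \emph{band} is the set of $t$ with $0<\rho(t)<1$. For $c>0$ its closure in the variable $e^{\gamma t}$ is the interval $I=[b-2a,b+2a]$, where in case (I)
\begin{equation}\label{ab1}
a=\tfrac14\sqrt{(e^{2\gamma}-1)(e^{2\gamma c}-1)},\qquad b=\tfrac12\bigl(1+e^{\gamma(c+1)}\bigr),
\end{equation}
and in case (II)
\begin{equation}\label{ab2}
\begin{aligned}
a&=\frac{e^{\gamma c}}{(1+e^{\gamma c})^2}\sqrt{2(e^\gamma-1)(e^{\gamma c}-1)(1+e^{\gamma(c+1)})},\\
b&=\frac{3e^{\gamma(2c+1)}-e^{\gamma(c+1)}+3e^{\gamma c}-e^{2\gamma c}}{(1+e^{\gamma c})^2}.
\end{aligned}
\end{equation}
For $c=0$ the same formulas give $a=0$, and $I$ is a point.

\begin{theorem}[Central limit theorem]\label{T3}
Assume \eqref{regime}. Let $f\colon(0,\infty)\to\mathbb R$ be locally Lipschitz, with restriction to $I$ of class $C^1$, and let $X_f=\sum_{i=1}^nf(e^{\gamma a_i/n})$. Then $X_f-\E X_f$ converges in distribution to $\mathcal N(0,\sigma(f)^2)$, where
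\[
\sigma(f)^2=\sum_{l\ge1}l\,|\widehat f_l|^2,\qquad
\widehat f_l=\frac1{2\pi}\int_0^{2\pi}f(b+2a\cos\theta)\,e^{-\ii l\theta}\,d\theta .
\]
The same holds for $\sum_if(e^{-\gamma a_i/n})$, with $a$ and $b$ both divided by $b^2-4a^2$.
\end{theorem}

Two comments on the statement in \cite{NNS} are needed. First, it prescribes $f$ only on $I$, although particles also occur outside the band. We allow every locally Lipschitz extension. Second, it is written in the variable $e^{-\gamma t}$, while its constants are computed for $e^{\gamma t}$. We cover both variables. Formulas \eqref{ab1} and \eqref{ab2} also correct misprints in (56) and (57) of its arXiv version: a sign under the root in (56), and an extra factor under the root and one exponent in (57).

In \cite{NNS}, Theorem \ref{T3} is deduced from the general theorem of Breuer and Duits \cite{BD}. That theorem rests on a cumulant expansion and on Ehrhardt's form of the Helton--Howe--Pincus formula. Later proofs evaluate the cumulants by lattice paths and Soshnikov's combinatorial identity \cite{Lambert}, or by the Baker--Campbell--Hausdorff formula \cite{DFK}. The latter is the closest to our argument. We derive the recursion for the Gaussian moments directly, from the fact that two convolutions commute. From \cite{BD} we take two ideas: only the recurrence coefficients with index near $n$ matter, and a variance bound extends the result from polynomials. The underlying picture is the bosonization of a Fermi sea \cite{Tomonaga}, which is applied to Szeg\H o's theorems in \cite{KR}. Our auxiliary antisymmetric matrix is the one in the Lax pair of the Toda hierarchy \cite{Flaschka}.

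Finally, let $\Omega_n$ be the boundary of the rotated and scaled diagram. It is the continuous function on $[0,\infty)$ with $\Omega_n(0)=1$, slope $-1$ on the intervals $[a_i/n,(a_i+1)/n]$, and slope $1$ elsewhere. The following limit shape was found in \cite{NNS}, and uniform convergence was proved in \cite{BNNS}.

\begin{corollary}\label{cor}
Under \eqref{regime}, $\Omega_n(x)\to1+\int_0^x(1-2\rho(t))\,dt$ in probability, uniformly in $x\in[0,c+1]$.
\end{corollary}

Sections \ref{S1}, \ref{S2} and \ref{S3} contain the proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3} respectively, and the corollary is proved at the end of Section \ref{S3}. Apart from linear algebra and textbook analysis, we use only \eqref{cauchy}, the formula $s_\lambda(x)=\det[x_i^{a_j}]/\det[x_i^{n-j}]$, and the $q$-binomial theorem. The facts we need about $q$-Krawtchouk polynomials are classical \cite{KLS}, and we derive them in the text.

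\section{The $q$-Krawtchouk ensemble}\label{S1}

In this section we prove Theorem \ref{T1}. In both cases the $y_j$ are, up to order, $\eta,\eta q,\dots,\eta q^{k-1}$, with $\eta=1$ or $\eta=q^{1-k}$, and $p=\eta q^{1-2n}$. From now on we allow any $\eta>0$.

The $q$-binomial theorem $\sum_s\qbinom Nsq^{\binom s2}w^s=\prod_{j=0}^{N-1}(1+wq^j)$ gives
\[
R(x):=\sum_{s=0}^NW(s)x^s=\prod_{j=1}^N\Bigl(1+\frac{x}{pq^j}\Bigr).
\]
For $m=0,\dots,n-1$ put $R_m(x)=R(q^{1-n-m}x)$. The zeros of $R_m$ are the points $-\eta q^{j}$ with $m+1-n\le j\le m+k-1$, and these include $-y_1,\dots,-y_k$. So each $R_m$ is $\prod_j(x+y_j)$ times a polynomial of degree $n-1$. Treating $x_1,\dots,x_n$ as indeterminates and using \eqref{cauchy}, we get
\[
\det[R_m(x_i)]=C_0\det[x_i^{n-j}]\prod_{i,j}(x_i+y_j)=C_0\sum_\lambda\det[x_i^{a_j}]\,s_{\bar\lambda'}(y)
\]
with a constant $C_0$. Write $z_i=q^{-a_i}$ and compare the coefficients of $x_1^{a_1}\cdots x_n^{a_n}$:
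\[
\det[z_i^m]\,\prod_iW(a_i)z_i^{n-1}=C_0\,s_{\bar\lambda'}(y).
\]
The left side is nonzero, so $C_0\ne0$. For the other character we have, up to factors independent of $\lambda$,
\[
s_\lambda(1,q,\dots,q^{n-1})\ \propto\ \det[z_i^{-m}]\ \propto\ \det[z_i^m]\,\prod_iz_i^{1-n}.
\]
Multiplying the two formulas gives
\[
\mu(\lambda)\ \propto\ \det[z_i^m]^2\prod_iW(a_i)\ \propto\ \det[\psi_m(a_i)]^2 .
\]
By the Cauchy--Binet formula the last expression sums to $1$ over all $\lambda$, so it equals $\mu(\lambda)$. Since $\det[\psi_m(a_i)]^2=\det[\K_n(a_i,a_j)]$, Theorem \ref{T1} is proved.

\section{Correlation kernels and the limit density}\label{S2}

In this section we prove Theorem \ref{T2}. We begin with a lemma on matrices whose entries are nearly constant near the origin. Let $\nu=d\theta/2\pi$ on $[-\pi,\pi]$.

\begin{lemma}\label{wave}
Let $H_n$ be real symmetric tridiagonal matrices, indexed by finite intervals of $\mathbb Z$ that eventually contain any given integer. Suppose that $H_n(u,u)\to\beta$ and $H_n(u,u+1)\to\alpha\ne0$ for each fixed $u$. Let $\Pi_n$ be the orthogonal projection onto the span of the eigenvectors with positive eigenvalues, and let $h(\theta)=\beta+2\alpha\cos\theta$. Then for fixed $u,v$,
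\[
\Pi_n(u,v)\longrightarrow\int_{\{h>0\}}e^{\ii(u-v)\theta}\,d\nu .
\]
\end{lemma}

\begin{proof}
After a shift we may take $u=0$. For real $x$ and $h\neq0$ we have $|\mathbf 1_{x>0}-\mathbf 1_{h>0}|\le|x-h|/|h|$. Expanding a vector $\xi$ in eigenvectors of $H_n$ turns this into
\begin{equation}\label{key}
\|\Pi_n\xi-\mathbf 1_{h>0}\,\xi\|\le\|H_n\xi-h\xi\|/|h| .
\end{equation}
Fix an integer $L\ge1$. Take $n$ so large that the entries of $H_n$ with indices in $[-L,L]$ are within $1/L$ of their limits. Let
\[
\xi(w)=\chi(w)e^{\ii w\theta},\qquad\chi(w)=\max(0,1-|w|/L).
\]
The vector $H_n\xi-h(\theta)\xi$ has at most $2L+1$ nonzero coordinates, each of modulus at most $(3+2|\alpha|)/L$. So its norm is at most $C_1/\sqrt L$, with $C_1$ depending only on $\alpha$. The zeroth coordinate in \eqref{key} then shows that
\[
\Delta(\theta):=\sum_w\Pi_n(0,w)\chi(w)e^{\ii w\theta}-\mathbf 1_{h(\theta)>0}
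\qquad\text{satisfies}\qquad|\Delta(\theta)|\le\frac{C_1}{\sqrt L\,|h(\theta)|}.
\]
Also $\sum_w\Pi_n(0,w)^2\le1$, so $\|\Delta\|_{L^2(\nu)}\le2$ by Parseval's identity. We use the first bound where $|h|\ge L^{-1/4}$ and the Cauchy--Schwarz inequality elsewhere. This bounds the $v$-th Fourier coefficient of $\Delta$:
\[
\Bigl|\Pi_n(0,v)\chi(v)-\int_{\{h>0\}}e^{-\ii v\theta}d\nu\Bigr|\le C_1L^{-1/4}+2\,\nu\bigl(|h|<L^{-1/4}\bigr)^{1/2}.
\]
Let $n\to\infty$ and then $L\to\infty$. Then $\chi(v)\to1$, and the right side tends to $0$ because $h$ has finitely many zeros.
\end{proof}

To apply the lemma, consider the operator on functions on $\{0,\dots,N\}$ given by
\begin{gather*}
(Dg)(s)=B(s)\bigl(g(s+1)-g(s)\bigr)+C(s)\bigl(g(s-1)-g(s)\bigr),\\
B(s)=1-q^{s-N},\qquad C(s)=p(q^s-1).
\end{gather*}
Note that $B(N)=C(0)=0$. By \eqref{weight} we have $W(s)B(s)=W(s+1)C(s+1)$, so $D$ is symmetric with respect to $W$. On the powers of $z=q^{-s}$ it acts by
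\begin{equation}\label{mono}
Dz^m=d_mz^m-e_mz^{m-1},\qquad
\begin{aligned}
d_m&=(q^{-m}-1)(1+pq^m),\\
e_m&=(q^{-m}-1)(q^{-N}+pq^m).
\end{aligned}
\end{equation}
Thus $D$ preserves the polynomials of degree at most $m$ and, by symmetry, their orthogonal complement. Hence $D\tilde K_m=d_m\tilde K_m$.

The numbers $d_m=q^{-m}-pq^m+p-1$ strictly increase in $m$ if $q<1$ and strictly decrease if $q>1$. For large $n$ the sign of $1-q$ is that of $\gamma$. Therefore $\K_n$ is the projection onto the positive eigenspaces of the symmetric tridiagonal matrix
\[
H=\sgn(\gamma)\,W^{1/2}(d_n-D)W^{-1/2}.
\]
Since $\sgn(\gamma)B(s)\le0$, its entries are
\[
H(s,s)=\sgn(\gamma)\bigl(d_n+B(s)+C(s)\bigr),\qquad H(s,s+1)=\sqrt{B(s)C(s+1)} .
\]
Put
\[
E=\lim q^{-n}=e^\gamma,\qquad M=\lim q^{-N}=e^{\gamma(c+1)},\qquad P=\lim p .
\]
We have $P=E^2$ in case (I) and $P=EM$ in case (II), but the proofs need only $0<P<\infty$. At the sites $s=s_n+u$ we have $q^{-s}\to z=e^{\gamma t}$, so the entries of $H$ converge to
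\[
\beta=\sgn(\gamma)\,\frac{(E-P/E)z-M+P}{z},\qquad\alpha=\frac{\sqrt{P(M-z)(z-1)}}{z}>0 .
\]
The set $\{h>0\}$ of Lemma \ref{wave} is $\{\cos\theta>\Theta\}$, where
\begin{equation}\label{Theta}
\Theta=-\frac{\beta}{2\alpha}=\sgn(\gamma)\,\frac{M-P-(E-P/E)z}{2\sqrt{P(M-z)(z-1)}} .
\end{equation}
For $P=E^2$ this is \eqref{th1}, and for $P=EM$ it is \eqref{th2}. The limit of the kernel is therefore $\int_{-\varphi}^{\varphi}e^{\ii(u-v)\theta}d\nu$, which proves Theorem \ref{T2}.

Formula \eqref{Theta} also locates the band. With $S=E+P/E$ we have
\[
\bigl(M-P-(E-P/E)z\bigr)^2-4P(M-z)(z-1)=S^2\bigl((z-b)^2-4a^2\bigr),
\]
where
\begin{equation}\label{vieta}
S^2b=(M-P)(E-P/E)+2P(M+1),\qquad S^2(b^2-4a^2)=(M+P)^2 .
\end{equation}
Explicitly, $a^2=P(E-1)(M-E)(EM+P)(E+P)/(E^2S^4)$, which is positive for $c>0$ and zero for $c=0$. The quadratic above can be negative only for $z$ strictly between $1$ and $M$, and there it is negative exactly when $|\Theta|<1$. So the band is $|z-b|<2a$. The two values of $P$ give \eqref{ab1} and \eqref{ab2}.

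\section{Fluctuations}\label{S3}

In this section we prove Theorem \ref{T3} and Corollary \ref{cor}. For an operator $F$ on $\ell^2\{0,\dots,N\}$ write $F_{ij}=\langle\psi_i,F\psi_j\rangle$. Let $Z$ be multiplication by $q^{-s}$. It is symmetric and raises degrees by one, so $(Z_{ij})$ is tridiagonal, with positive off-diagonal entries.

\begin{lemma}\label{rec}
For each fixed $u\in\mathbb Z$ we have $Z_{n+u,n+u}\to b$ and $Z_{n+u,n+u+1}\to a$.
\end{lemma}

\begin{proof}
By \eqref{mono}, the coefficients $c_j$ of $\tilde K_m$ satisfy $e_{j+1}c_{j+1}=(d_j-d_m)c_j$. So $c_0\ne0$, and
\[
\pi_m(z):=\frac{\tilde K_m(z)}{c_0}=1-\frac{d_m}{e_1}z+\frac{d_m(d_m-d_1)}{e_1e_2}z^2-\cdots .
\]
Since $\pi_m(0)=1$, the three-term recurrence for $0<m<N$ has the form
\[
z\pi_m=A_m^+(\pi_m-\pi_{m+1})+A_m^-(\pi_m-\pi_{m-1}).
\]
Rescaling a basis changes neither diagonal entries nor products of opposite entries, so $Z_{mm}=A_m^++A_m^-$ and $Z_{m,m+1}^2=A_m^+A_{m+1}^-$. Put $\delta_\pm=d_{m\pm1}-d_m$. The coefficients of $z$ and $z^2$ in the recurrence give
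\begin{equation}\label{system}
A_m^+\delta_++A_m^-\delta_-=e_1,\qquad A_m^+\delta_+^2+A_m^-\delta_-^2=(e_2-2e_1)d_m+d_1e_1 .
\end{equation}
Let $m=n+u$ and $\tau=q^{-1}-1$. From \eqref{mono},
\begin{gather*}
\delta_\pm/\tau\to\pm S,\qquad d_m\to E-P/E+P-1,\qquad d_1/\tau\to1+P,\\
e_1/\tau\to M+P,\qquad(e_2-2e_1)/\tau^2=q^{-N}-pq^2\to M-P .
\end{gather*}
Divided by $\tau$ and $\tau^2$, the equations \eqref{system} converge to the nondegenerate system
\[
S(A^+-A^-)=M+P,\qquad S^2(A^++A^-)=(M-P)(E-P/E)+2P(M+1).
\]
Hence $A_m^\pm\to A^\pm$. Comparison with \eqref{vieta} gives $A^++A^-=b$ and $A^+A^-=a^2$.
\end{proof}

\paragraph{Moments as matrix elements.}
Consider the unit vector $\Psi=\psi_0\wedge\dots\wedge\psi_{n-1}$ in $\bigwedge^n\ell^2\{0,\dots,N\}$. For an operator $F$ define
\[
F^\circ(\xi_1\wedge\dots\wedge\xi_n)=\sum_{i=1}^n\xi_1\wedge\dots\wedge F\xi_i\wedge\dots\wedge\xi_n-\Bigl(\sum_{m<n}F_{mm}\Bigr)\xi_1\wedge\dots\wedge\xi_n .
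\]
Up to a scalar this is the usual action of $\mathfrak{gl}_{N+1}$. So $F\mapsto F^\circ$ commutes with transposition, and $[F^\circ,G^\circ]-[F,G]^\circ$ is a scalar. Moreover
\begin{equation}\label{vac}
F^\circ\Psi=\sum_{j<n\le i}F_{ij}\Psi_{ij},
\end{equation}
where $\Psi_{ij}$ is $\Psi$ with $\psi_j$ replaced by $\psi_i$. These vectors are orthonormal and orthogonal to $\Psi$.

Let $F$ be multiplication by a real function $g(s)$, and let $X=\sum_ig(a_i)$. Wedge products of delta functions are indexed by particle configurations. In this basis $F^\circ$ is diagonal with eigenvalues $X-\sum_sg(s)\K_n(s,s)$, and by Theorem \ref{T1} the squared coordinates of $\Psi$ are the probabilities $\mu(\lambda)$. Since $\langle\Psi,F^\circ\Psi\rangle=0$, we obtain
\begin{equation}\label{moments}
\E X=\sum_sg(s)\K_n(s,s),\qquad\E(X-\E X)^j=\langle\Psi,(F^\circ)^j\Psi\rangle .
\end{equation}
By \eqref{vac}, the variance is half the squared Hilbert--Schmidt norm of $[F,\K_n]$:
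\begin{equation}\label{var}
\Var X=\sum_{j<n\le i}F_{ij}^2=\frac12\sum_{r,s}\bigl(g(r)-g(s)\bigr)^2\K_n(r,s)^2 .
\end{equation}

\begin{lemma}\label{poly}
Let $f$ be a real polynomial and $X=\sum_if(q^{-a_i})$. Then $X-\E X$ converges in distribution to $\mathcal N(0,\sigma(f)^2)$.
\end{lemma}

\begin{proof}
Let $\ell=\deg f$, $F=f(Z)$, $Y=F^\circ$, and let $\mathsf m_j=\langle\Psi,Y^j\Psi\rangle$ be the central moments of $X$. We have $F_{ij}=0$ for $|i-j|>\ell$. Each $F_{n+u,n+v}$ is a fixed polynomial in finitely many entries of $Z$ near $(n,n)$. By Lemma \ref{rec} it converges to the corresponding entry for the convolution with symbol $b+2a\cos\theta$, that is, $F_{n+u,n+v}\to\widehat f_{u-v}$. In particular, \eqref{var} gives $\mathsf m_2\to\sigma(f)^2$.

Define $G_{ij}=\sgn(i-j)F_{ij}$. Then $G^\circ$ is antisymmetric, and $G^\circ\Psi=Y\Psi$ by \eqref{vac}. Hence
\[
\langle\Psi,[Y^j,G^\circ]\Psi\rangle=\langle\Psi,Y^jG^\circ\Psi\rangle+\langle G^\circ\Psi,Y^j\Psi\rangle=2\mathsf m_{j+1}.
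\]
Write $[Y,G^\circ]=T^\circ+\kappa$, where $T=[F,G]$ and $\kappa$ is a scalar. The case $j=1$ shows that $\kappa=2\mathsf m_2$. The Leibniz rule for $[Y^j,G^\circ]$ now gives the exact identity
\begin{equation}\label{stein}
\mathsf m_{j+1}=j\,\mathsf m_2\,\mathsf m_{j-1}+\frac12\sum_{i=0}^{j-1}\langle\Psi,Y^iT^\circ Y^{j-1-i}\Psi\rangle .
\end{equation}
Near $(n,n)$ the banded matrices $F$ and $G$ converge to convolutions, and convolutions commute. Thus $T_{n+u,n+v}\to0$ for all fixed $u,v$.

Only such entries enter \eqref{stein}. Indeed, let $U_w$ be spanned by the wedge products of $n$ of the $\psi_m$ that contain every index $m<n-w$ and no index $m\ge n+w$. Its dimension $\binom{2w}w$ does not depend on $n$ for large $n$. We have $\Psi\in U_0$, $YU_w\subset U_{w+\ell}$ and $T^\circ U_w\subset U_{w+2\ell}$. So in \eqref{stein} we may replace $Y$ and $T^\circ$ by their compressions to $U_w$ with $w=(j+1)\ell$. Each entry of these compressions is a signed sum of at most $2w$ entries of $F$, respectively $T$, with indices in $[n-w,n+w)$. Hence the first compression is bounded and the second tends to zero.

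Therefore $\mathsf m_{j+1}=j\,\mathsf m_2\mathsf m_{j-1}+o(1)$, with $\mathsf m_0=1$ and $\mathsf m_1=0$. By induction, all moments converge to those of $\mathcal N(0,\sigma(f)^2)$. This law is determined by its moments, so convergence in distribution follows \cite[Theorem 30.2]{Bill}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $Z$ is tridiagonal, $[Z,\K_n]=Z_{n,n-1}(\psi_n\psi_{n-1}^{T}-\psi_{n-1}\psi_n^{T})$. Hence
\begin{equation}\label{cd}
\sum_s(q^{-r}-q^{-s})^2\K_n(r,s)^2=Z_{n,n-1}^2\bigl(\psi_n(r)^2+\psi_{n-1}(r)^2\bigr).
\end{equation}
All the points $q^{-s}$ lie in a fixed compact interval of $(0,\infty)$, and $e^{\gamma s/n}=(q^{-s})^{\vartheta_n}$ with $\vartheta_n\to1$. If $a=0$, then \eqref{var} and \eqref{cd} give $\Var X_f=O(Z_{n,n-1}^2)\to0=\sigma(f)^2$, and we are done. Assume $a>0$.

Given $\varepsilon>0$, choose a polynomial $\tilde f$ with $|f'-\tilde f'|<\varepsilon$ on $I$, and put $\tilde X=\sum_i\tilde f(q^{-a_i})$. Then $X_f-\tilde X=\sum_ig_n(q^{-a_i})$, where $g_n(z)=f(z^{\vartheta_n})-\tilde f(z)$. The $g_n$ have a common Lipschitz constant $\Lambda$ on the compact interval above. Fix $0<a'<a$ and let $J=[b-2a',b+2a']$. For large $n$ we have $|g_n'|\le\varepsilon$ on $J$. Separating the pairs in \eqref{var} with both points in $J$, and using \eqref{cd}, we get
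\[
\Var(X_f-\tilde X)\le Z_{n,n-1}^2\Bigl(\varepsilon^2+\Lambda^2\sum_{r:\,q^{-r}\notin J}\bigl(\psi_n(r)^2+\psi_{n-1}(r)^2\bigr)\Bigr).
\]
Apply Lemma \ref{wave} to the matrices $\pm(Z-b)-2a'$ in the basis $\psi_{n+u}$. It shows that the last sum tends to $\frac4\pi\arccos(a'/a)$. Letting $a'\uparrow a$ gives
\[
\limsup\Var(X_f-\tilde X)\le a^2\varepsilon^2 .
\]
Next, $\sigma$ is a seminorm, and Parseval's identity gives, for $g=f-\tilde f$,
\[
\sigma(g)^2\le\sum_{l\ge1}l^2|\widehat g_l|^2=\frac12\int\bigl|2a\sin\theta\;g'(b+2a\cos\theta)\bigr|^2d\nu\le a^2\varepsilon^2 .
\]
These two bounds and Lemma \ref{poly} for $\tilde f$ imply that, for every real $\zeta$,
\[
\limsup\bigl|\E\,e^{\ii\zeta(X_f-\E X_f)}-e^{-\zeta^2\sigma(f)^2/2}\bigr|\le2|\zeta|a\varepsilon .
\]
Since $\varepsilon$ is arbitrary, the first assertion follows.

For the second assertion, divide all $x_i$ and $y_j$ by $q^{n-1}$. This does not change \eqref{measure}, and it replaces $(q,\eta,\gamma)$ by $(q^{-1},\eta q^{k-n},-\gamma)$. The new $p$ again has a positive finite limit, so the first assertion applies in the variable $e^{-\gamma t}$. The density $\rho(t)$ depends only on the measures, so the band is the same set of $t$. In the new variable its endpoints are $1/(b\pm2a)=(b\mp2a)/(b^2-4a^2)$, as claimed.
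\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\Omega_n(x)=1+x-\frac2n\sum_ig(a_i)$, where $g(s)\in[0,1]$ is the length of $[s,s+1]\cap[0,nx]$. Extend $\K_n$ by zero outside the lattice. By \eqref{moments}, Theorem \ref{T2} and dominated convergence,
\[
\E\,\Omega_n(x)=1+\int_0^x\bigl(1-2\K_n(\lfloor nt\rfloor,\lfloor nt\rfloor)\bigr)dt\longrightarrow1+\int_0^x(1-2\rho(t))\,dt .
\]
Since $\sum_{r,s}\K_n(r,s)^2=n$, formula \eqref{var} gives $\Var\Omega_n(x)\le2/n$. So $\Omega_n(x)$ converges in probability for each $x$. The convergence is uniform because all the functions involved are $1$-Lipschitz.
\end{proof}

\section*{Conclusion and outlook}

Both limit theorems came from the bidiagonal action \eqref{mono} of one operator. Its diagonal part identifies the kernel as a spectral projection. Its action on $z$ and $z^2$ determines the recurrence coefficients, whose limits solve the same equations \eqref{vieta} as the edges of the band. The proof of Lemma \ref{poly} uses nothing about the $q$-Krawtchouk weight beyond Lemma \ref{rec}, so it applies to other polynomial ensembles on finite sets whose recurrence coefficients converge in the same way.

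The argument needs a tridiagonal operator that commutes with the kernel. It does not reach the general specializations or the edge limits of \cite{BNNS}, nor the fixed-$q$ regime of \cite{Nik}. It would be interesting to know whether the bulk limit for general specializations has a comparably short proof.

\begin{thebibliography}{99}

\bibitem{BNNS} D.~Betea, A.~Nazarov, P.~Nikitin, T.~Scrimshaw, Limit shapes and fluctuations for $(GL_n,GL_k)$ skew Howe duality, \emph{Ann. Henri Poincar\'e} (2025), arXiv:2408.11419.

\bibitem{Biane} P.~Biane, Approximate factorization and concentration for characters of symmetric groups, \emph{Int. Math. Res. Not.} 2001, no.~4, 179--192.

\bibitem{Bill} P.~Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{BO} A.~Borodin, G.~Olshanski, Asymptotics of Plancherel-type random partitions, \emph{J. Algebra} 313 (2007), 40--60.

\bibitem{BD} J.~Breuer, M.~Duits, Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients, \emph{J. Amer. Math. Soc.} 30 (2017), 27--66.

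\bibitem{DFK} M.~Duits, B.~Fahs, R.~Kozhan, Global fluctuations for multiple orthogonal polynomial ensembles, arXiv:1912.04599.

\bibitem{Flaschka} H.~Flaschka, The Toda lattice. II. Existence of integrals, \emph{Phys. Rev. B} 9 (1974), 1924--1925.

\bibitem{Gorin} V.~Gorin, Nonintersecting paths and the Hahn orthogonal polynomial ensemble, \emph{Funct. Anal. Appl.} 42 (2008), 180--197.

\bibitem{GTW} J.~Gravner, C.~A.~Tracy, H.~Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001), 1085--1132.

\bibitem{Howe} R.~Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, in \emph{The Schur Lectures (1992)}, 1995, 1--182.

\bibitem{Kerov} S.~V.~Kerov, On asymptotic distribution of symmetry types of high rank tensors, \emph{Zap. Nauchn. Sem. LOMI} 155 (1986), 181--186.

\bibitem{KR} I.~Klich, R.~Rajagopal, An elementary approach to the Szeg\H o theorems, arXiv:2610.12724.

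\bibitem{KLS} R.~Koekoek, P.~A.~Lesky, R.~F.~Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.

\bibitem{Lambert} G.~Lambert, CLT for biorthogonal ensembles and related combinatorial identities, arXiv:1511.06121.

\bibitem{Mac} I.~G.~Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{NNS} A.~Nazarov, P.~Nikitin, D.~Sarafannikov, Skew Howe duality and $q$-Krawtchouk polynomial ensemble, arXiv:2208.10331 (August 2022).

\bibitem{NPS} A.~Nazarov, O.~Postnova, T.~Scrimshaw, Skew Howe duality and limit shapes of Young diagrams, arXiv:2111.12426.

\bibitem{Nik} P.~Nikitin, The fixed-$q$ edge limit of the $q$-Krawtchouk ensemble, arXiv:2609.24149.

\bibitem{PS} G.~Panova, P.~\'Sniady, Skew Howe duality and random rectangular Young tableaux, \emph{Algebr. Comb.} 1 (2018), 81--94.

\bibitem{RS} M.~Reed, B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, Academic Press, 1980.

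\bibitem{Tomonaga} S.~Tomonaga, Remarks on Bloch's method of sound waves applied to many-fermion problems, \emph{Progr. Theoret. Phys.} 5 (1950), 544--569.

\end{thebibliography}

\end{document}
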